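# Conservative identification of very simple grammars with polylogarithmically many prediction errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how few prediction errors suffice to identify a very simple grammar from positive data, and what it costs to be conservative. Let $k$ be the size of the alphabet, $n$ the size of the target grammar, and $\ell$ the greatest length of an example that introduces a new letter.

We give a consistent and conservative algorithm that conjectures only very simple grammars and makes $O(4^k\log^2\ell)$ errors. Every such algorithm makes $\Omega(2^k\log\ell)$ errors on one fixed regular target, so no bound in terms of $n$ is possible. Without conservativeness, the optimal number of errors lies between $\Omega(2^k\log n)$ and $O(k2^k\log n)$. Both algorithms have polynomial update time for fixed $k$. The main tool is a theorem stating that, among very simple grammars sharing a grading, any finite intersection of languages is already the intersection of $2k+1$ of them.

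*Keywords:* Very simple grammars; Positive data; Conservative learning; Prediction errors

## 1. Introduction

The central difficulty in identifying a language from positive data [5] is that no example can refute a conjecture that is too large. A standard remedy, going back to Angluin [1], is to conjecture a minimal language containing the data and to keep it until it fails. The resulting algorithm is *consistent* and *conservative*. Following Pitt [9], its efficiency is measured by its update time and by its number of *prediction errors*, that is, examples rejected by the current conjecture.

Yokomori [12] studied this problem for *very simple grammars*, in which each terminal letter begins exactly one rule. For instance, $S\to +SS\mid -S\mid a$ is very simple. Each example yields a linear equation for the unknown lengths of the rules, and his algorithm builds its conjecture from a solution of these equations.

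A sample usually has many incomparable minimal languages, and the algorithm must choose one. This paper asks *how few errors the best choice can guarantee*. Counting the candidate grammars gives a bound of order $(k\ell)^k$, where $k$ is the number of letters and $\ell$ bounds the lengths of the examples in which letters first appear. The bound $O(n)$ stated in [12, Theorem 19], where $n$ is the size of the target, cannot be attained by any consistent and conservative algorithm (see Sections 5 and 7.1). We obtain the following bounds for algorithms whose conjectures are very simple grammars.

| Algorithms | Errors necessary | Errors sufficient |
|---|---|---|
| consistent and conservative, $k\ge5$ | $\Omega(2^k\log \ell)$, on one fixed target | $O(4^k\log^2\ell)$ |
| arbitrary, $k\ge3$ | $\Omega(2^k\log n)$ | $O(k2^k\log n)$ |

The main result is the upper bound in the first row. The usual halving method does not give it. A majority vote of grammars need not be a very simple grammar, and a grammar in the middle of the candidates need not be minimal. We find a set of solutions of the length equations for which every smaller language is *graded*, in a sense defined below. We then show that every finite family of commonly graded grammars has a member that cannot be refuted without refuting a fixed fraction of the family.

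## 2. Definitions

### 2.1. Basic definitions and notations

The length of a string $w$ is $len(w)$, and $\mathrm{alph}(R)$ is the set of letters occurring in a set $R$ of strings. A map from symbols to numbers is extended additively to strings.

A *very simple grammar* $G=(V,\Sigma,P,S)$ has one rule
$$X_a\to a\alpha_a\qquad (X_a\in V,\ \alpha_a\in V^*)$$
for each $a\in\Sigma$, and no other rules. Its size is $\sum_a(len(\alpha_a)+3)$. "Grammar" will mean a very simple grammar in which every nonterminal and every rule is used in deriving some string. Isomorphic grammars are identified.

All derivations are leftmost. If $S\Rightarrow^*u\sigma$ with $u\in\Sigma^*$ and $\sigma\in V^*$, then $u$ determines $\sigma$, which we call the *stack after $u$*. In particular, $L(G)$ is prefix-free.

For $z:\Sigma\to\{-1,0,1,\dots\}$, let $U_z$ have the rules $S\to aS^{z(a)+1}$. It generates the set of terms in Polish notation
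$$L_z=\{w\mid z(w)=-1,\text{ and } z(u)\ge0 \text{ for every proper prefix } u \text{ of } w\}.$$
The *shape* of $G$ is the vector $z$ with $z(a)=len(\alpha_a)-1$. The stack after $u$ has length $1+z(u)$, so $L(G)\subseteq L_z$.

A *sample* $R$ is a nonempty finite subset of a very simple language. Let $\mathrm{Sh}(R)$ be the set of vectors $z$ on $\mathrm{alph}(R)$ with $R\subseteq L_z$. Let $\mathcal G(R)$ be the set of grammars over $\mathrm{alph}(R)$ whose languages contain $R$. For each string $w$, the conditions for $w\in L_z$ define a convex set of vectors $z$.

### 2.2. Identification and prediction errors

A *presentation* of a target $G_*$ is a sequence $w_1,w_2,\dots$ whose set of terms is $L(G_*)$. An algorithm outputs a grammar $G_i$ after reading $w_1,\dots,w_i$. It *identifies* $G_*$ if, on every presentation, $G_i$ is eventually constant and generates $L(G_*)$. Algorithms are deterministic.

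A *prediction error* occurs when $w_{i+1}\notin L(G_i)$. An algorithm is *consistent* if $L(G_i)$ always contains $w_1,\dots,w_i$. It is *conservative* if $G_{i+1}=G_i$ whenever $w_{i+1}\in L(G_i)$.

We write $k$ for the number of letters of $G_*$ and $n$ for its size. We write $\ell$ for the greatest length of an example containing a letter not seen before, taken to be at least $2$. Our algorithms know none of these quantities in advance. "Polynomial time" means polynomial in the total length of the data, for fixed $k$.

## 3. Grammars consistent with a sample

In this section $\Sigma=\mathrm{alph}(R)$ and $k=|\Sigma|$.

### 3.1. Basic properties

The first two lemmas are essentially in [12]. We include their proofs.

**Lemma 1.** *Suppose that each letter occurs in a string of $R$ of length at most $\ell$. Then $|\mathrm{Sh}(R)|\le\ell^k$ and $|\mathcal G(R)|\le(k\ell)^k$. Both sets can be listed in polynomial time.*

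**Proof.** If $uav\in L_z$ has length at most $\ell$, then $z(a)=-1-z(u)-z(v)\le\ell-2$. Thus each coordinate has at most $\ell$ values.

The shape of $G\in\mathcal G(R)$ determines the derivation trees of the strings in $R$, apart from their nonterminal labels. The labels are determined by the partition of $\Sigma$ into the *blocks* $\{a\mid X_a=A\}$, for $A\in V$. Every rule occurs in these trees. It therefore suffices to try each shape with each of the at most $k^k$ partitions. □

**Lemma 2.** *If $G$ and $G'$ have the same alphabet and $L(G)\subsetneq L(G')$, then $G$ has more nonterminals than $G'$.*

**Proof.** The letters that can follow a proper prefix of a string of $L(G)$ form a block of $G$, and every block arises in this way. Hence each block of $G$ lies in a block of $G'$.

Suppose that the blocks coincide. We show by induction that every prefix of a string of $L(G')$ is a prefix of a string of $L(G)$. Let $ua$ be such a prefix for $G'$, and let $u$ be one for $G$. Since $L(G')$ is prefix-free, $u\notin L(G)$. The letters that can follow $u$ then form the same block in both grammars, so $ua$ is a prefix for $G$. Prefix-freeness now gives $L(G')\subseteq L(G)$, a contradiction. □

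Doignon's theorem [4] states that finitely many convex sets in $\mathbb R^m$ have a common integer point if every $2^m$ or fewer of them do. The following consequence is known [3].

**Lemma 3.** *Let $F$ be the set of integer points of a convex subset of $\mathbb R^m$, and suppose that $F$ is finite and nonempty. Then $F$ has a* center*: a point $z\in F$ such that every convex set missing $z$ misses at least $2^{-m}|F|$ points of $F$.*

**Proof.** Consider the sets $Y\subseteq F$ with $|F-Y|<2^{-m}|F|$. Any $2^m$ of them intersect, so their convex hulls share an integer point $z$. This point lies in $F$. If $K$ is convex and $z\notin K$, then $F\cap K$ is not one of the sets $Y$. □

Equivalently, every closed halfspace containing $z$ contains at least $2^{-m}|F|$ points of $F$. In fixed dimension this can be tested in polynomial time, by enumerating the ways in which a hyperplane can divide $F$.

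We will also use a simple count. If a set of size $M$ repeatedly loses at least a fraction $1/c$ of its elements, then it passes through at most $1+c\ln M$ nonempty values.

### 3.2. Graded grammars and blocking sets

A grammar is *$z$-graded* if there is a map $h$ from its nonterminals to the **positive** integers such that
$$h(S)=1,\qquad h(\alpha_a)=h(X_a)+z(a)\quad(a\in\Sigma).\tag{1}$$
The stack $\sigma$ after $u$ then satisfies $h(\sigma)=1+z(u)$, and hence $L(G)\subseteq L_z$. The shape of $G$ need not be $z$.

In general, $L(G)\subseteq L_z$ does not imply that $G$ is $z$-graded. We now find vectors $z$ for which it does.

A *lift* of $R$ is a nonzero map $y:\Sigma\to\{-1,0,1,\dots\}$ such that, for every $w\in R$, we have $y(w)=0$ and $y(u)\ge0$ for all prefixes $u$ of $w$. A set $T\subseteq\Sigma$ is *blocking* for $R$ if every lift takes the value $-1$ somewhere on $T$. A blocking set remains blocking when strings over $\Sigma$ are added to $R$. Put
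$$\mathrm{Sh}_T(R)=\{z\in \mathrm{Sh}(R)\mid z(a)=-1\text{ for all }a\in T\}.$$

**Lemma 4.** *A blocking set $T$ with $\mathrm{Sh}_T(R)\neq\emptyset$ exists and can be found in polynomial time.*

**Proof.** Choose $z\in \mathrm{Sh}(R)$ to maximize the sum of $z(u)$ over all prefixes $u$ of strings in $R$. Let $T=\{a\mid z(a)=-1\}$.

Suppose that a lift $y$ is nonnegative on $T$. All coordinates of $z+y$ are at least $-1$, so $z+y\in \mathrm{Sh}(R)$. Since $y\ne0$ and every letter occurs in $R$, some prefix has $y(u)>0$. This contradicts the choice of $z$. □

The next lemma applies to every point of $\mathrm{Sh}_T(R)$, which will allow us to choose a center.

**Lemma 5.** *Let $T$ be blocking for $R$, and let $z\in \mathrm{Sh}_T(R)$. Then every $G\in\mathcal G(R)$ with $L(G)\subseteq L_z$ is $z$-graded.*

**Proof.** All strings $v$ derived from a nonterminal $A$ have the same value $z(v)$, because they fit into a common context in $L(G)$. Put $h(A)=-z(v)$. Then (1) holds. It remains to prove that $h$ is positive.

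For $A\ne S$, let $y_A(a)$ be the number of occurrences of $A$ in $\alpha_a$, less one if $X_a=A$. Then $y_A(u)$ counts the occurrences of $A$ in the stack after $u$. The symbol $A$ occurs in the derivation of some string of $R$, so $y_A$ is a lift. Hence $y_A(a)=-1$ for some $a\in T$, and this letter has $X_a=A$.

Now fix any nonterminal $A$ and a derivation $S\Rightarrow^*uA\gamma$. While the stack is longer than $\gamma$, make one of the following moves.

- If its first symbol is not $S$, apply the rule of a letter in $T$.
- If its first symbol is $S$, derive a whole string of $L(G)$ from that symbol.

Each move lowers the $z$-value of the terminal prefix by exactly one. That value is always at least $-1$, since the prefix extends to a string of $L(G)\subseteq L_z$. So the process stops after some number $j\ge1$ of moves. At that point $A$ has derived a string of value $-j$, and $h(A)=j\geq1$. □

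### 3.3. Intersections of graded languages

**Theorem 6.** *Let $\mathcal F$ be a nonempty finite family of $z$-graded grammars over $\Sigma$. There is a nonempty $\mathcal B\subseteq\mathcal F$ with $|\mathcal B|\le2k+1$ and*
$$\bigcap_{G\in\mathcal B}L(G)=\bigcap_{G\in\mathcal F}L(G).$$

**Proof.** We work in the field $\mathbb Q(x)$, with $\deg(f/g)=\deg f-\deg g$ and $\deg0=-\infty$.

*Step 1: Encoding the grammars.* Let $G$ be graded by $h$. For a nonterminal $B$, define
$$[A_1\cdots A_m]_B=\sum_{j:\,A_j=B}x^{h(A_j\cdots A_m)}.$$
Then $[\beta\gamma]_B=x^{h(\gamma)}[\beta]_B+[\gamma]_B$ and $\deg[\gamma]_B\le h(\gamma)$. Associate with $B$ the vector
$$\mathbf v_{G,B}=\bigl(c,(p_a)_{a\in\Sigma},(q_a)_{a\in\Sigma}\bigr)\in\mathbb Q(x)^{2k+1},$$
where
$$c=[S]_B,\qquad p_a=\begin{cases}1&\text{if }X_a=B,\\0&\text{otherwise,}\end{cases}\qquad q_a=x^{-h(X_a)}[\alpha_a]_B.$$
Applying the rule of $a$ to a stack $\sigma=X_a\gamma$ changes $[\sigma]_B$ by $x^{h(\sigma)}(q_a-p_a)$.

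*Step 2: Expressing membership.* Let $w=a_1\cdots a_m\in L_z$, and put $H_i=1+z(a_1\cdots a_{i-1})$. For an arbitrary vector $\mathbf v=(c,p,q)$, define the linear forms
$$\Lambda_i(\mathbf v)=c+\sum_{j<i}x^{H_j}(q_{a_j}-p_{a_j})-x^{H_i}p_{a_i}\qquad(1\le i\le m).$$
They depend only on $w$ and $z$. Say that $\mathbf v$ *passes* $w$ if $\deg\Lambda_i(\mathbf v)<H_i$ for all $i$. We claim that
$$w\in L(G)\iff \mathbf v_{G,B}\text{ passes }w\text{ for every nonterminal }B.\tag{2}$$

Suppose that $G$ has derived $a_1\cdots a_{i-1}$. Its stack has weight $H_i\ge1$, so it has the form $A\gamma$. By Step 1,
$$\Lambda_i(\mathbf v_{G,B})=[A\gamma]_B-x^{H_i}p_{a_i}.$$
Positivity of $h$ gives $h(\gamma)<H_i$. If $A=X_{a_i}$, the expression equals $[\gamma]_B$ and has degree less than $H_i$ for every $B$. If $A\ne X_{a_i}$, then for $B=X_{a_i}$ it equals $[\gamma]_B-x^{H_i}$, which has degree $H_i$.

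Thus the $i$th degree condition holds for all $B$ exactly when the derivation can continue with $a_i$. If all of $w$ is derived, the stack has weight $1+z(w)=0$ and is empty. This proves (2).

*Step 3: Choosing a basis.* Let $r$ be the dimension of the span of all the vectors $\mathbf v_{G,B}$ with $G\in\mathcal F$. Then $1\le r\le2k+1$. Fix $r$ coordinates onto which this span projects injectively. Among the vectors $\mathbf v_{G,B}$, choose $r$ whose determinant in these coordinates has the greatest degree. They form a basis. By Cramer's rule, every $\mathbf v_{G,B}$ is a combination of them with coefficients of degree at most $0$.

Let $\mathcal B$ consist of one grammar supplying each basis vector. Suppose that every member of $\mathcal B$ generates $w$. Then $w\in L_z$, and the basis vectors pass $w$. Passing is preserved by addition and by multiplication by elements of degree at most $0$. Hence all the vectors pass $w$, and by (2) every member of $\mathcal F$ generates $w$. □

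**Corollary 7.** *Such a family $\mathcal F$ has a* central member*: a grammar $G$ such that every string rejected by $G$ is rejected by at least $|\mathcal F|/(2k+1)$ members of $\mathcal F$. If $\mathcal F\subseteq\mathcal G(R)$, one can be found in polynomial time.*

**Proof.** Apply Theorem 6, remove the subfamily obtained, and repeat. This partitions $\mathcal F$ into $\mathcal B_1,\dots,\mathcal B_s$, where $s\ge|\mathcal F|/(2k+1)$. Take $G\in\mathcal B_s$. It was still present when each $\mathcal B_j$ was chosen, so $L(G)$ contains the intersection of the languages of $\mathcal B_j$. A string rejected by $G$ is therefore rejected by a member of every $\mathcal B_j$.

For a grammar in $\mathcal G(R)$, each weight $h(A)$ equals $-z(v)$ for a substring $v$ of the sample derived from $A$. So the weights can be read from the sample, and they are bounded by its length. The same computation, followed by a check of (1) and of positivity, tests whether a grammar is $z$-graded. For fixed $k$, Step 3 can then be carried out by trying all determinants. □

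## 4. Identifying very simple grammars with few errors

### 4.1. The conservative algorithm: CA

The algorithm *CA* is given in Fig. 1. It maintains a blocking set $T$, a vector $z$ and a conjecture $G$. Arbitrary choices are made in a fixed order.

> **initialize** $R:=\emptyset$;
>
> **for** each example $w$, add $w$ to $R$. If $w$ is the first example or $w\notin L(G)$, perform the following steps.
>
> 1. If $w$ contains a new letter or $\mathrm{Sh}_T(R)=\emptyset$, choose $T$ by Lemma 4.
> 2. If $T$ has just been chosen or $z\notin \mathrm{Sh}(R)$, let $z$ be a center of $\mathrm{Sh}_T(R)$, regarded as a set of vectors on the letters outside $T$.
> 3. Among the $z$-graded grammars in $\mathcal G(R)$, let $\mathcal F$ consist of those with the most nonterminals.
> 4. Let $G$ be a central member of $\mathcal F$.
>
> In either case, **output** $G$.

Fig. 1. The algorithm *CA*.

The family $\mathcal F$ is nonempty, because $U_z$ is $z$-graded and belongs to $\mathcal G(R)$. The algorithm is consistent and conservative by construction.

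**Lemma 8.** *For every conjecture $G$ of CA, there is no very simple language $L$ with $R\subseteq L\subsetneq L(G)$.*

**Proof.** It suffices to consider the moment when $G$ is chosen. At that moment $T$ is blocking and $z\in \mathrm{Sh}_T(R)$. A grammar $G'$ for such a language $L$ belongs to $\mathcal G(R)$, and $L\subseteq L(G)\subseteq L_z$. By Lemma 5 it is $z$-graded. By Lemma 2 it has more nonterminals than $G$. This contradicts Step 3. □

### 4.2. Analysis of the number of errors

A *stage* is a maximal period during which $\mathrm{alph}(R)$ does not change.

**Lemma 9.** *During a stage with $j$ letters, CA performs Step 4 at most*
$$\bigl(2^j+3^j\,j\ln\ell\bigr)\cdot j\bigl(1+(2j+1)\,j\ln(j\ell)\bigr)$$
*times.*

**Proof.** (1) *The number of choices of $z$.* A set $T$ is abandoned only when $\mathrm{Sh}_T(R)$ becomes empty. It is never chosen again in the same stage.

Fix $T$. A vector $z$ is abandoned only when it violates the convex conditions imposed by later examples. By Lemma 3, the set $\mathrm{Sh}_T(R)$ has then lost at least a fraction $2^{-(j-|T|)}$ of the points it had when $z$ was chosen. By Lemma 1, at most $1+2^{j-|T|}j\ln\ell$ vectors are chosen under $T$. Summing over all $T$ gives the first factor.

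(2) *The number of conjectures for one $z$.* The number of nonterminals in Step 3 cannot increase, and it lies between $1$ and $j$. While it stays constant, $\mathcal F$ can only shrink. Each error removes at least a fraction $1/(2j+1)$ of $\mathcal F$, by Corollary 7. Since $|\mathcal F|\le(j\ell)^j$, this gives the second factor. □

**Theorem 10.** *The algorithm CA is consistent and conservative, has polynomial update time, and identifies every very simple grammar with $O(4^k\log^2\ell)$ prediction errors.*

**Proof.** Every error causes an execution of Step 4. The bound of Lemma 9 is $O(4^j\log^2\ell)$, and summing over $j\le k$ gives the error bound.

At most $k$ examples introduce new letters, so $\ell$ is finite on every presentation. Hence the conjectures converge to a grammar $G$ with $L(G_*)\subseteq L(G)$. Lemma 8 gives equality. The time bound follows from the procedures in Section 3. □

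### 4.3. Dropping conservativeness

An algorithm that need not be conservative can use small, overly general grammars while it waits for more data.

**Theorem 11.** *There is a consistent algorithm with polynomial update time that identifies every very simple grammar with $O(k2^k\log n)$ prediction errors.*

**Proof.** After each example, proceed as follows.

(a) If the grammars in $\mathcal G(R)$ with the most nonterminals are all equivalent, output the first of them in a fixed order.

(b) Otherwise, take the least $\beta$ in the sequence $2,4,16,256,\dots$ of repeated squares for which
$$F_\beta=\{z\in \mathrm{Sh}(R)\mid z(a)\le\beta-2\text{ for all }a\}$$
is nonempty. Output $U_z$, where $z$ is a center of $F_\beta$.

Equivalence of simple deterministic grammars, and hence of very simple grammars, is decidable in polynomial time [6]. So the update time is polynomial.

In the last stage, the finite set $\mathcal G(R)$ eventually consists of exactly the grammars over the target alphabet whose languages contain $L(G_*)$. By Lemma 2, those with the most nonterminals generate $L(G_*)$. From then on, (a) applies and the output is constant and correct.

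At most $k$ errors involve a new letter. Consider the other errors in a stage with $j$ letters. An error of a conjecture of type (a) lowers the greatest number of nonterminals in $\mathcal G(R)$, so there are at most $j$ of these. For each $\beta$, we have $|F_\beta|\le\beta^j$, so there are at most $1+2^jj\ln\beta$ errors of type (b).

The shape of $G_*$, restricted to the letters seen, lies in $F_\beta$ whenever $\beta\ge n$. Hence only values $\beta\le n^2$ are used, and their logarithms sum to $O(\log n)$. Summing over $j\le k$ completes the proof. □

## 5. Lower bounds

### 5.1. Writing an inequality as a string

Fix $d,r\ge1$, and put $M=2^r-1$ and $D=M+d-1$. Let $\Delta=\{a_0,\dots,a_d,b\}$ and
$$\Theta=\{t\in\mathbb Z_{\ge0}^{d+1}\mid t_0+\dots+t_d=D\}.$$
For $t\in\Theta$, define $z_t(a_i)=t_i$ and $z_t(b)=-1$.

Let $g=a_0\cdots a_d$. For each $i$, let $g_i$ be a string that begins with $a_ia_i$ and consists of two copies of each $a_j$. The sample
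$$R_0=\{gb^{D+1},\ gb^Dgb^{D+1}\}\cup\{g_ib^{2D+1}\mid0\le i\le d\}$$
is contained in $L_{z_t}$ for every $t\in\Theta$.

Let $C_0$ consist of the points of $\Theta$ with $t_1,\dots,t_{d-1}\in\{0,1\}$ and $1\le t_d\le M$. Fixing $t_1,\dots,t_{d-1}$ divides $C_0$ into $2^{d-1}$ *fibers*, each with $M$ points. For $C\subseteq C_0$, define
$$\Psi(C)=\sum_{\text{fibers }J}\bigl\lceil\log_2(|C\cap J|+1)\bigr\rceil .$$
Then $\Psi(C_0)=2^{d-1}r$.

**Lemma 12.** *Let $C\subseteq C_0$ with $\Psi(C)\ge2$, and let $t\in\Theta$. There are a set $C'\subseteq C$ with $\Psi(C')\ge\Psi(C)-1$ and a string $W\in\Delta^*$ of length $4M(M+2d)+1$ such that*

(i) *$W\in L_{z_{t'}}$ for every $t'\in C'$;*

(ii) *$z_t(u)\le-2$ for some proper prefix $u$ of $W$.*

**Proof.** We first find $C'$ and an inequality $f\cdot t'\ge\varphi$ that holds on $C'$ and fails at $t$. All its coefficients will be integers, with $|f_i|\le M$.

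If $t\notin C_0$, take $C'=C$ and a defining inequality of $C_0$ that $t$ violates.

If $t\in C_0$, let $\delta(t')$ be the sum, over $1\le i<d$, of $t'_i$ when $t_i=0$ and of $1-t'_i$ when $t_i=1$. This affine function is $0$ on the fiber of $t$ and at least $1$ on the other fibers. Consider the two inequalities
$$M\delta(t')+(t'_d-t_d)\ge1,\qquad M\delta(t')-(t'_d-t_d)\ge1 .$$
Both fail at $t$, and both hold on all other fibers. If $C$ has $p$ points in the fiber of $t$, one of them holds for at least $\lfloor p/2\rfloor$ of these points. Choose it, and let $C'$ be the part of $C$ satisfying it. Then $\Psi(C')\ge\Psi(C)-1$.

In both cases $C'$ is nonempty. Put $m=4M$, $c_i=2(f_i+M)$ and $\theta=2(\varphi+MD)$. Then $0\le c_i\le m$, and on $\Theta$ we have
$$c\cdot t'-\theta=2(f\cdot t'-\varphi).$$
The inequality fails at one point of $\Theta$ and holds at another, so $0<\theta\le mD$. Define
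$$W=\underbrace{a_0^{c_0}\cdots a_d^{c_d}\,b^{\theta}}_{u}\ a_0^{m-c_0}\cdots a_d^{m-c_d}\,b^{mD-\theta+1}.$$
For every $t'\in\Theta$, we have $z_{t'}(W)=-1$ and $z_{t'}(u)=2(f\cdot t'-\varphi)$. All proper prefixes have nonnegative value if $u$ does. This gives (i) and (ii). □

### 5.2. Arbitrary algorithms

**Theorem 13.** *Let $k\ge3$ and $r\ge1$. Every algorithm with very simple conjectures makes at least $2^{k-3}r-1$ prediction errors on some presentation of a grammar with $k$ letters, one nonterminal and size less than $2^r+5k$.*

**Proof.** Take $d=k-2$. Present $R_0$ and set $C=C_0$. Then play $2^{d-1}r-1$ rounds as follows.

If the current conjecture rejects a string of $R_0$, present that string again. Otherwise, let $z$ be its shape. We have $z(b)=-1$ because $b$ ends a string of $R_0$, and $z(a_i)\ge0$ because $a_i$ is a proper prefix of one. The string $gb^{D+1}$ gives $\sum_i z(a_i)=D$. So $z$ agrees on $\Delta$ with some $z_t$. Present the string $W$ of Lemma 12 and replace $C$ by $C'$.

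Before each round, $\Psi(C)\ge2$, and each round causes an error. At the end, choose $t'\in C$. All strings presented lie in $L_{z_{t'}}$, so the sequence extends to a presentation of $U_{z_{t'}}$. This grammar has size $D+4(d+1)+3=2^r+5k-5$. □

Thus, for each fixed $k\ge3$, the optimal number of errors is $\Theta(\log n)$.

### 5.3. Conservative algorithms

Add two letters $s$ and $e$, and let $G_*$ have the rules
$$S\to sA,\qquad A\to aA\quad(a\in\Delta),\qquad A\to e.$$
It has $k=d+4$ letters and size $4k-1$, and it generates $s\Delta^*e$. It does not depend on $r$.

**Theorem 14.** *Let $k\ge5$. Consider a consistent and conservative algorithm with very simple conjectures that identifies all very simple grammars over these $k$ letters. For every $r\ge1$, it makes at least $2^{k-5}r-1$ prediction errors on some presentation of $G_*$ with $\ell<2^r+2k$.*

**Proof.** Present the strings $swe$ for $w\in R_0$, beginning with $sgb^{D+1}e$. This string contains all the letters and has length $2^r+2k-6$. Set $C=C_0$. We maintain that the sample lies in $sL_{z_{t'}}e$ for every $t'\in C$. Each of these languages is a proper subset of $L(G_*)$. It is very simple, with the rules
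$$S\to sAE,\qquad A\to a_iA^{t'_i+1},\qquad A\to b,\qquad E\to e.$$

Let $H$ be the current conjecture and $z$ its shape. Then $z(e)=-1$. Put $\tau=z(g)+Dz(b)$. The strings $sgb^{D+1}e$ and $sg_0b^{2D+1}e$ give
$$z(s)+\tau+z(b)=0=z(s)+2\tau+z(b).$$
Hence $\tau=0$ and $z(s)=-z(b)\in\{0,1\}$. The prefix $sa_ia_i$ now shows that $z(a_i)\ge0$.

Suppose that $z(s)=0$. Then $z$ vanishes on $\Delta$, so the rules of $s$ and of the letters in $\Delta$ each have one nonterminal on the right. In the sample, every $a_i$ follows $s$, and each of $a_0,b,e$ follows $b$. Therefore all letters of $\Delta\cup\{e\}$ have the same left-hand side $A$. Each letter of $\Delta\cup\{s\}$ is followed in the sample by one of these letters, so its rule ends in $A$.

Thus $L(H)\supseteq L(G_*)$. If the data continued as a presentation of $sL_{z_{t'}}e$ with $t'\in C$, the conservative algorithm would keep the wrong conjecture $H$ forever. So this case cannot occur.

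Consequently $z(s)=1$, and $z$ agrees on $\Delta$ with some $z_t$. Take $W$ and $C'$ from Lemma 12. Present $sWe$ and replace $C$ by $C'$. The proper prefix $su$ has value at most $-1$, so $H$ rejects the example. This can be done $2^{d-1}r-1$ times. All strings presented belong to $L(G_*)$, and we complete the sequence to a presentation of $G_*$. □

**Note 1.** All examples used to force these errors have length at most $8k\cdot4^r$. The lower bound is therefore also logarithmic in the length of the longest example read so far.

## 6. An example run

Fix $m\ge1$ and $0\le i\le m$. Consider the grammar $G_i$ with the rules
$$S\to sAF^{m-i}\mid s'AF'^{\,m-i},\qquad A\to cA\mid aF^i\mid a'F'^{\,i},\qquad F\to f,\qquad F'\to f'.$$

(1) Suppose that *CA* reads $saf^m$, $s'a'f'^m$ and $scaf^m$. It arrives at $T=\{a,a',f,f'\}$. The only point $z$ of $\mathrm{Sh}_T(R)$ has $z(s)=z(s')=m$ and $z(c)=0$. The conjectured language is $sc^*af^m\cup\{s'a'f'^m\}$.

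(2) The next example, $s'ca'f'^m$, causes an error but leaves $T$ and $z$ unchanged. It forces $a,a',c$ into one block, so at most four nonterminals are possible. Now $\mathcal F=\{G_0,\dots,G_m\}$, where $G_i$ is graded by $h(A)=i+1$ and $h(F)=h(F')=1$. Thus a single $z$ can admit arbitrarily many different minimal languages. As Theorem 6 predicts, few are needed to obtain their intersection: any two of them intersect in $sc^*af^m\cup s'c^*a'f'^m$.

(3) The example $sa'f'^if^{m-i}$ is generated by no member of $\mathcal F$ except $G_i$. After reading it, *CA* conjectures $G_i$.

## 7. Discussion

### 7.1. Related works

The length equations, and the reconstruction of a grammar from their solutions, are due to Yokomori [12]. The proof of his Lemma 18 assumes that an example whose equation follows from the earlier ones does not force a change of shape. Such an example can still violate a prefix inequality, as the strings of Lemma 12 do. Theorem 14 shows that no consistent and conservative algorithm achieves the bound printed there.

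An erratum [13] to that paper has appeared. Yoshinaka [14], from whose work we take the term "shape", gave further positive and negative results for this class, including an efficient inconsistent algorithm. We have not compared our lower bounds with the full texts of [13,14], and we claim no priority for the observation that the printed bound fails. We know of no earlier polylogarithmic error bound for deterministic algorithms with very simple conjectures. Comparisons between the stack heights of two grammars also occur in work on the inclusion problem [11].

Several ideas come from other areas. Integer centers and the adversary that bisects one fiber at a time are taken from Basu and Oertel [3]; Lemma 12 realizes that adversary by strings. The polynomial encoding in Theorem 6 is related to Saarela's treatment of word equations with fixed lengths [10]. The choice of a maximal determinant is the barycentric spanner argument [2], with degree in place of absolute value. The passage from small determining subfamilies to progress by a fixed fraction resembles the use of inference dimension in [7].

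### 7.2. Conclusions

For a fixed alphabet, very simple grammars can be identified consistently and conservatively with $O(\log^2\ell)$ prediction errors. Conservativeness nevertheless has an unbounded cost. With five letters it forces arbitrarily many errors on one fixed target, whereas the optimum without it is $\Theta(\log n)$.

We have not closed the gap between $\log\ell$ and $\log^2\ell$. If the presentation is fixed in advance, the standard method of guessing a random surviving hypothesis [8], applied to the grammars with the most nonterminals, gives $O(\log\ell)$ expected errors. A stronger lower bound would therefore have to exploit determinism. We have also made no attempt to reduce the degree of the polynomial update time, which depends on $k$.
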